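# Approximate projections in the Levenberg-Marquardt method without calmness

Claude

*Autonomous unpublished manuscript*

**Abstract** The Levenberg-Marquardt method with approximate projections solves equations with convex constraints at a local R-linear rate if two error bounds hold, one on the feasible set and one (calmness) on a full neighborhood of a solution. For exact projections, calmness is known to be superfluous. We show that for approximate projections it cannot simply be dropped, and we determine when it can.

Assume the constrained error bound, and let the regularization parameter be the residual norm. The method converges locally for every approximate projector and every $C^{1,1}$ extension of the data beyond the feasible set if and only if the Jacobian at the solution is surjective or its kernel contains no nonzero normal to the feasible set. Failure is possible even for a $C^\infty$ map, a polyhedron with a Slater point, and subgradient projections. For $C^2$ maps it requires a jump in the rank of the Jacobian on the solution set. Two simple changes of the regularization each give local R-linear convergence under the constrained error bound alone.

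**Keywords** Constrained equation · Levenberg-Marquardt method · Approximate projection · Constrained error bound · Calmness

## 1 Introduction

We study the problem

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

for a map $H:\mathbb R^n\to\mathbb R^m$ with a locally Lipschitz continuous Jacobian $J_H$ and a closed convex set $\Omega$. We write $O$ for the zero set of $H$, put $X:=O\cap\Omega$, and fix a solution $x^*\in X$. Norms are Euclidean, and $\mathcal B(x,\delta)$ is a closed ball. The normal and tangent cones of $\Omega$ at $x^*$ are $N_\Omega(x^*)$ and $T_\Omega(x^*)$.

Since the work of Yamashita and Fukushima [11], the local theory of Levenberg-Marquardt methods has been built on error bounds. Two of them matter here.

**Condition 1** (calmness) *For some $\omega,\delta>0$,*
$$\omega\operatorname{dist}[x,O]\le\|H(x)\|\quad\text{for all }x\in\mathcal B(x^*,\delta).$$

**Condition 2** (constrained error bound) *For some $\omega,\delta>0$,*
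$$\omega\operatorname{dist}[x,X]\le\|H(x)\|\quad\text{for all }x\in\mathcal B(x^*,\delta)\cap\Omega.$$

Kanzow, Yamashita, and Fukushima [10] obtained quadratic convergence under Condition 2 by keeping the constraint in the subproblems. Under a stronger error bound they also analyzed a cheaper method, in which an unconstrained step is followed by a projection onto $\Omega$. Behling, Fischer, Herrich, Iusem, and Ye [4] allowed this projection to be approximate, for instance a subgradient projection. With the regularization parameter $\|H(x^k)\|$, they proved local R-linear convergence under Conditions 1 and 2 together.

Later, Behling, Fischer, Haeser, Ramos, and Schönefeld [3] showed that the projected method is R-linearly convergent under Condition 2 alone. Other related work on inexact projections keeps the iterates in $\Omega$ [8], or treats affine or full-rank equations, which are calm [1, 6].

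Problem (1) and Condition 2 involve $H$ only on $\Omega$, and so does the projected method when started in $\Omega$. An approximate projection, however, may be infeasible. The method of [4] therefore uses values of $H$ that have no bearing on the problem. *When does its convergence depend on these values?*

Under Condition 2 we answer this question completely for extensions with a locally Lipschitz continuous Jacobian. The method of [4] converges locally for all such extensions and all approximate projectors if and only if

$$\operatorname{rank}J_H(x^*)=m\qquad\text{or}\qquad N_\Omega(x^*)\cap\ker J_H(x^*)=\{0\}.$$

If both properties fail, then for any positive relative projection error there is an extension that drives iterates from arbitrarily near $x^*$ to a fixed distance from $\Omega$. Thus the conclusion of [3] does not carry over to the method of [4].

We also show how to repair the method. It suffices to use the parameter $\|H(x^k)\|^\nu$ with $0<\nu<1$, or to add the length of the last projection step to $\|H(x^k)\|$. Either choice gives local R-linear convergence with the approximate projections of [4] under the single error bound of [3].

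Section 2 states the algorithm. Section 3 proves the convergence theorem and the characterization. Section 4 gives counterexamples with smooth data and an application to Karush-Kuhn-Tucker systems.

## 2 Levenberg-Marquardt algorithm with approximate projections

We use the algorithm of [4], with more freedom in the regularization.

### 2.1 Inexact subproblems

Fix $\varkappa,\eta>0$. Given $s\notin O$ and $\alpha>0$, a *Levenberg-Marquardt point* is any $y$ with

$$J_H(s)^\top\bigl(H(s)+J_H(s)(y-s)\bigr)+\alpha(y-s)=\pi,\qquad \|\pi\|\le\varkappa\,\alpha\|H(s)\|^{1+\eta}. \tag{2}$$

It is *exact* if $\pi=0$. In that case it minimizes $\|H(s)+J_H(s)(y-s)\|^2+\alpha\|y-s\|^2$. For $s\in O$ we set $y:=s$.

### 2.2 Approximate projections

**Definition 1** [4] A map $\tilde P$, defined on a neighborhood of $x^*$, is an *approximate projector* with constant $\gamma\in[0,1)$ if every $y$ in its domain satisfies

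$$\operatorname{dist}[\tilde P(y),\Omega]\le\gamma\operatorname{dist}[y,\Omega], \tag{3}$$
$$(y-\tilde P(y))^\top(z-\tilde P(y))\le0\quad\text{for all }z\in\Omega. \tag{4}$$

Inequality (4) is equivalent to

$$\|\tilde P(y)-z\|^2\le\|y-z\|^2-\|y-\tilde P(y)\|^2\quad\text{for all }z\in\Omega. \tag{5}$$

From (3), (5), and the triangle inequality we get

$$(1-\gamma)\operatorname{dist}[y,\Omega]\le\|y-\tilde P(y)\|\le\operatorname{dist}[y,\Omega]. \tag{6}$$

Two instances will be used. With the orthogonal projector $P_\Omega$, the *damped projector*

$$\tilde P_\gamma(y):=\gamma y+(1-\gamma)P_\Omega(y) \tag{7}$$

is nonexpansive and satisfies (3) and (4) on $\mathbb R^n$. Next, let $\Omega=\{x\mid g(x)\le0\}$, where $g:\mathbb R^n\to\mathbb R$ is convex and negative at some point (a Slater point). The *subgradient projector* leaves the points of $\Omega$ fixed and otherwise returns

$$\tilde P(y):=y-\frac{g(y)}{\|\xi\|^2}\,\xi,\qquad \xi\in\partial g(y). \tag{8}$$

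It is an approximate projector on every closed ball around $x^*$, by [4, Proposition 1], which rests on [7].

### 2.3 The algorithm

> **Algorithm 1**
>
> **S1** Take $x^0\in\mathbb R^n$, and put $y^{-1}:=x^0$ and $k:=0$.
>
> **S2** Determine $\alpha_k$ and a Levenberg-Marquardt point $y^k$ for $(s,\alpha)=(x^k,\alpha_k)$.
>
> **S3** Put $x^{k+1}:=\tilde P(y^k)$.
>
> **S4** Increase $k$ by one and return to S2.

The parameter follows one of two rules.

**Rule 1** $\alpha_k:=a(\|H(x^k)\|)$, where $a:[0,\infty)\to[0,\infty)$ satisfies $\lim_{t\downarrow0}a(t)=a(0)=0$ and, for some $\mu>0$, $a(t)\ge\mu t$ for all $t$.

**Rule 2** $\alpha_k:=\|H(x^k)\|+\|x^k-y^{k-1}\|$. For this rule we put $\mu:=1$.

Rule 1 with $a(t)=t$ gives precisely the method of [4], including its level of inexactness. Rule 2 agrees with it whenever $y^{k-1}\in\Omega$.

We call Algorithm 1 *locally R-linearly convergent at $x^*$* if, for all $x^0$ near $x^*$ and all residuals allowed by (2), the sequence $\{x^k\}$ is well defined and converges R-linearly to a point of $X$.

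## 3 Convergence analysis

After listing the assumptions, we prove convergence in Sect. 3.2 and its converse in Sect. 3.3.

### 3.1 Assumptions

**Assumption 1** The Jacobian $J_H$ exists and is locally Lipschitz continuous on $\mathbb R^n$, and Condition 2 holds.

We will show that each of the following properties can replace calmness.

- **(A)** Rule 1 is used, and $a(t)/t\to\infty$ as $t\downarrow0$.
- **(B)** $\operatorname{rank}J_H(x^*)=m$.
- **(C)** $N_\Omega(x^*)\cap\ker J_H(x^*)=\{0\}$.
- **(D)** $H$ is twice continuously differentiable near $x^*$, and $\operatorname{rank}J_H(z)$ is the same for all $z\in X$ near $x^*$.
- **(E)** Rule 2 is used.
- **(F)** $\gamma\le\gamma_0$, where the number $\gamma_0>0$ defined in (20) depends only on $H$, $\Omega$, $x^*$, and $\mu$.

Property (B) implies calmness and is included because the characterization needs it. Property (F) contains the case of exact projections, which is the subject of [3]. Calmness forces the rank of $J_H$ to be locally constant on $O$ [5], so (D) is weaker than calmness for $C^2$ maps. The rank requirement in (D) is void at an isolated solution.

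*Example 1* The problem $H(x)=(x_3,x_1x_2)^\top$, $\Omega=\{x\in\mathbb R^3\mid x_3\ge|x_2|\}$ from [4, Example 2] satisfies Condition 2 but not Condition 1 at $x^*=0$. Here $N_\Omega(0)=\{(0,v_2,v_3)^\top\mid v_3\le-|v_2|\}$ and $\ker J_H(0)=\{v\mid v_3=0\}$, so (C) holds.

*Example 2* Let $H(x)=(x_2,x_1x_2)^\top$ and $\Omega=\{x\in\mathbb R^2\mid0\le x_1\le x_2\}$. Then $X=\{0\}$, and Assumption 1 and (D) hold. Property (B) fails, and the vector $(-1,0)^\top$ violates (C).

### 3.2 Local analysis

**Lemma 1** *Under Assumption 1 there is $L\ge1$ such that, for all $x,s\in\mathcal B(x^*,\delta)$,*

$$\begin{gathered}\|J_H(x)\|\le L,\qquad\|J_H(x)-J_H(s)\|\le L\|x-s\|,\\ \|H(x)-H(s)-J_H(s)(x-s)\|\le L\|x-s\|^2,\end{gathered} \tag{9}$$

$$\operatorname{dist}[x,X]\le L\bigl(\|H(x)\|+\operatorname{dist}[x,\Omega]\bigr). \tag{10}$$

*Proof* The bounds (9) are standard. Since $P_\Omega(x)\in\mathcal B(x^*,\delta)$, Condition 2 gives
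$$\operatorname{dist}[x,X]\le\operatorname{dist}[x,\Omega]+\omega^{-1}\|H(P_\Omega(x))\|.$$
Lipschitz continuity of $H$ now yields (10), after enlarging $L$. □

A *step* consists of a point $s\notin X$, a number $\alpha\ge\mu\|H(s)\|$, a corresponding Levenberg-Marquardt point $y$, and $s^+:=\tilde P(y)$. We call it *$\delta'$-small* if $\|s-x^*\|\le\delta'$ and $\alpha\le\delta'$.

For a given step, let $z$ be a point of $X$ nearest to $s$, let $s+\Delta$ be the exact Levenberg-Marquardt point, and put

$$d:=\|s-z\|,\qquad J:=J_H(s),\qquad \ell:=H(s)+J\Delta,\qquad E:=\Delta^\top(s+\Delta-z).$$

Thus

$$J^\top\ell=-\alpha\Delta. \tag{11}$$

In this subsection, $\mathcal O(\cdot)$ and $o(\cdot)$ are uniform over all $\delta'$-small steps as $\delta'\to0$.

The next lemma shows that a step can fail to contract only if $\|H(s)\|$ and $\alpha$ both have the exact order $d^2$. At feasible points near $x^*$, Condition 2 excludes this.

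**Lemma 2** *Let Assumption 1 hold. There are $c\in(0,1)$ and $C\ge1$, depending only on $L,\mu,\gamma$, and there is $\delta_1>0$, such that all $\delta_1$-small steps are well defined and satisfy*

$$\|y-s\|+\|s^+-s\|+\operatorname{dist}[s^+,X]\le Cd,\qquad\|\Delta\|\le Cd, \tag{12}$$
$$\|H(y)\|=o(d). \tag{13}$$

*Put $\tau:=\sqrt{1-c/4}$, and call a step critical if $\operatorname{dist}[s^+,X]>\tau d$. Every critical $\delta_1$-small step satisfies*

$$E\ge\frac c4\,d^2,\qquad \alpha\le Cd^2,\qquad d^2\le C\|H(s)\|. \tag{14}$$

*Proof* By (9), the vector $\rho:=H(s)+J(z-s)$ has norm at most $Ld^2$. We compare the optimal value of the subproblem with its values at $s$ and, as in [11], at $z$. This gives

$$\|\ell\|^2+\alpha\|\Delta\|^2\le\min\bigl\{\|H(s)\|^2,\ L^2d^4+\alpha d^2\bigr\}. \tag{15}$$

Recalling that $\Delta=0$ for $s\in O$, we obtain

$$\|\ell\|=o(d),\qquad\|\Delta\|^2\le\|H(s)\|/\mu. \tag{16}$$

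If $\|H(s)\|\le d^2$, then $\|\Delta\|^2\le d^2/\mu$. Otherwise $\alpha\ge\mu d^2$, and (15) gives $\|\Delta\|^2\le(1+L^2/\mu)d^2$. Hence $\|\Delta\|=\mathcal O(d)$. By (2),

$$\|y-s-\Delta\|\le\varkappa\|H(s)\|^{1+\eta}=o(d). \tag{17}$$

For small $\delta_1$, the point $y$ therefore lies in $\mathcal B(x^*,\delta)$ and in the domain of $\tilde P$. Since $\|s^+-z\|\le\|y-z\|$ by (5), we get (12). Moreover, $\|H(y)\|\le\|\ell\|+L\|\Delta\|^2+o(d)$, which proves (13).

Let $b:=y-s^+$. The identity $\|s+\Delta-z\|^2=d^2-\|\Delta\|^2+2E$, together with (5) and (17), yields

$$\operatorname{dist}[s^+,X]^2\le d^2-\|\Delta\|^2-\|b\|^2+2E+o(d^2). \tag{18}$$

On the other hand, (10), (13), (6), and (17) imply

$$d\le\|y-s\|+\operatorname{dist}[y,X]\le\|\Delta\|+\frac{L}{1-\gamma}\|b\|+o(d).$$

Put $c:=(1+L^2/(1-\gamma)^2)^{-1}$. The Cauchy-Schwarz inequality gives $\|\Delta\|^2+\|b\|^2\ge(c-o(1))d^2$. For a critical step, (18) thus implies $2E\ge(3c/4-o(1))d^2$. This proves the first inequality in (14) for small $\delta_1$.

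Since $J(s+\Delta-z)=\ell-\rho$, equation (11) shows that

$$\alpha E=\ell^\top\rho-\|\ell\|^2\le\tfrac14\|\rho\|^2\le\tfrac14L^2d^4.$$

Hence $\alpha\le L^2d^2/c$ for a critical step. Finally, (16) gives $cd^2/4\le E\le\sqrt{\|H(s)\|/\mu}\;\mathcal O(d)$. After enlarging $C$, all of (14) follows. □

Three of the six properties rule out critical steps altogether. The argument for (D) is related to the classical fact that Newton's method halves the argument of a homogeneous quadratic map, which underlies its analysis at singular zeros; see [9].

**Lemma 3** *Let Assumption 1 and one of* (A), (B), (D) *hold. For some $\delta_2\in(0,\delta_1]$, no $\delta_2$-small step of Algorithm 1 is critical.*

*Proof* Suppose that there are arbitrarily small critical steps. By (14), both $\alpha$ and $\|H(s)\|$ lie between positive constant multiples of $d^2$. This contradicts (A).

Under (B), the formula $\Delta=-J^\top(JJ^\top+\alpha I)^{-1}H(s)$ gives $\|\Delta\|=\mathcal O(\|H(s)\|)=\mathcal O(d^2)$. Then $E=\mathcal O(d^3)$, contrary to (14).

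Now assume (D), and put $u:=s-z$ and $J_z:=J_H(z)$. By (15), $\|\ell\|=\mathcal O(d^2)$. Using (11), (12), and (9), we find

$$J_z^\top\ell=-\alpha\Delta+(J_z-J)^\top\ell=\mathcal O(d^3),\qquad J_zu=H(s)+\mathcal O(d^2)=\mathcal O(d^2).$$

The rank is constant on $X$ near $x^*$, so the pseudoinverses $J_z^\dagger$ are bounded. Therefore

$$\ell^\top J_zu=(J_z^\top\ell)^\top J_z^\dagger(J_zu)=\mathcal O(d^5).$$

Continuity of the second derivative gives the trapezoidal formula $2H(s)=(J+J_z)u+o(d^2)$. Consequently $\ell^\top Ju=2\ell^\top H(s)+o(d^4)$. With (11) and $H(s)=\ell-J\Delta$, this leads to

$$\alpha E=-\ell^\top J(u+\Delta)=-2\|\ell\|^2-\alpha\|\Delta\|^2+o(d^4). \tag{19}$$

Thus $E\le o(d^2)$, again contrary to (14). □

In the remaining cases we look at two consecutive steps. Under (F), we always take $c,C,\tau$ to be the constants of Lemma 2 for $\gamma=1/2$, and we define

$$\gamma_0:=\frac{\tau^2}{4LC^2}<\frac12. \tag{20}$$

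**Lemma 4** *Let Assumption 1 and one of* (C), (E), (F) *hold. There is $\delta_2\in(0,\delta_1]$ with the following property. If two consecutive $\delta_2$-small steps of Algorithm 1 lead from $s^-$ to $s$ and from $s$ to $s^+$, and the second is critical, then*
$$\operatorname{dist}[s^+,X]\le\tau^2\operatorname{dist}[s^-,X].$$

*Proof* Let $y^-$ be the Levenberg-Marquardt point of the first step. Put $b^-:=y^--s$ and $d^-:=\operatorname{dist}[s^-,X]$.

Under (E), inequalities (6), (3), and (10) give $\alpha=\|H(s)\|+\|b^-\|\ge(1-\gamma)d/L$. By (14), the second step is not critical if $\delta_2$ is small.

In the other two cases, (12) gives $d\le Cd^-$ and $\|b^-\|\le Cd^-$. By (14), $\|H(s)\|\le Cd^2/\mu=o(d^-)$. So (10), (3), and (6) imply

$$d\le\frac{L\gamma}{1-\gamma}\|b^-\|+o(d^-). \tag{21}$$

In view of (12), it suffices to show that $d\le\tau^2d^-/C$. Under (F), the right-hand side of (21) is at most $(\tau^2/(2C)+o(1))d^-$, as required.

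Under (C), there is $\beta>0$ such that

$$\|J_H(x^*)(y-\tilde P(y))\|\ge\beta\|y-\tilde P(y)\|\quad\text{for all }y\text{ near }x^*. \tag{22}$$

Otherwise, along some sequence $y\to x^*$, the normalized vectors $y-\tilde P(y)$ would tend to a unit vector $v\in\ker J_H(x^*)$. Since $\tilde P(y)\to x^*$ by (5), the limit in (4) would give $v\in N_\Omega(x^*)$, contradicting (C).

Now (9) and (13), applied to the first step, yield
$$J_H(x^*)b^-=H(y^-)-H(s)+o(\|b^-\|)=o(d^-).$$
By (22) and (21), $d=o(d^-)$. □

**Theorem 1** *Let Assumption 1 hold, and let Algorithm 1 use an approximate projector and Rule 1 or Rule 2. If at least one of* (A)–(F) *holds, then the algorithm is locally R-linearly convergent at $x^*$.*

*Proof* Put $d_k:=\operatorname{dist}[x^k,X]$. If an iterate lies in $X$, the sequence is constant from then on by (6), and the estimates below hold trivially.

Take $\delta_2$ from Lemma 3 or Lemma 4. There is $\delta_3\in(0,\delta_2]$ such that $x^0,\dots,x^k\in\mathcal B(x^*,\delta_3)$ implies $\alpha_0,\dots,\alpha_k\le\delta_2$. For Rule 1 this follows from $a(t)\to0$. For Rule 2 it follows inductively, because (12) gives $\alpha_j\le(L+C)\delta_3$.

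Suppose that $x^0,\dots,x^k\in\mathcal B(x^*,\delta_3)$. Lemmas 2–4 give $d_1\le Cd_0$ and
$$d_{j+1}\le\max\{\tau d_j,\ \tau^2d_{j-1}\}\quad\text{for }1\le j\le k.$$
Hence, for $0\le j\le k$,

$$d_j\le C\tau^{j-1}d_0,\qquad\|x^{j+1}-x^j\|\le C^2\tau^{j-1}d_0. \tag{23}$$

It follows that
$$\|x^{k+1}-x^*\|\le\Bigl(1+\frac{C^2}{\tau(1-\tau)}\Bigr)\|x^0-x^*\|.$$
For $x^0$ near $x^*$, the right-hand side is at most $\delta_3$. By induction, the whole sequence is well defined and (23) holds for all $j$. The sequence therefore converges R-linearly, and its limit lies in the closed set $X$. □

### 3.3 Dependence on values outside the feasible set

**Definition 2** An *extension* of $H$ is a map $\hat H:\mathbb R^n\to\mathbb R^m$ with a locally Lipschitz continuous Jacobian such that $\hat H=H$ and $J_{\hat H}=J_H$ on $\Omega$.

Passing to an extension preserves $X$, Assumption 1, (B), and (C). The next lemma produces extensions with prescribed steps at a sequence of infeasible points. We abbreviate $J_*:=J_H(x^*)$ and, for Rule 1,

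$$h(t):=\frac{t^{3/2}}{t+a(t)}\qquad(t>0).$$

**Lemma 5** *Let Assumption 1 hold. Let $e\in\ker J_*^\top$ and $u,v\in\ker J_*$ be unit vectors with $u\notin T_\Omega(x^*)$. Let $r_j,t_j>0$ satisfy $r_0\le1$, $r_{j+1}\le r_j/4$, and $\sup_jt_j/r_j^2<\infty$. Then there is an extension $\hat H$ that agrees near each point $p^j:=x^*+r_ju$ with*

$$A_j(x):=J_*(x-x^*)+\bigl(\sqrt{t_j}\,v^\top(x-p^j)-t_j\bigr)e. \tag{24}$$

*Under Rule 1, the exact Levenberg-Marquardt point for $\hat H$ at $p^j$ is $p^j+h(t_j)v$.*

*Proof* Put $\vartheta:=\operatorname{dist}[u,T_\Omega(x^*)]\in(0,1]$. The balls $B_j:=\mathcal B(p^j,\vartheta r_j/2)$ are pairwise disjoint. They miss $\Omega$, because $\Omega\subseteq x^*+T_\Omega(x^*)$. Choose a $C^\infty$ function $\chi$ that equals $1$ near the origin and has support in the interior of $\mathcal B(0,\vartheta/2)$. Define

$$R_j(x):=\chi\Bigl(\frac{x-p^j}{r_j}\Bigr)\bigl(A_j(x)-H(x)\bigr),\qquad\hat H:=H+\sum_{j\ge0}R_j.$$

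On $B_j$, the map $A_j-H$ is $\mathcal O(r_j^2)$. Its Jacobian is $\mathcal O(r_j)$ there and has a Lipschitz constant independent of $j$. By the product rule, $R_j$ has $C^1$ norm $\mathcal O(r_j)$, and the Jacobians of the $R_j$ have a common Lipschitz constant on $\mathbb R^n$.

The series thus converges in $C^1$, and its sum vanishes on $\Omega$ together with its Jacobian. Any two points belong to at most two of the balls $B_j$, so this Jacobian is Lipschitz continuous. Hence $\hat H$ is an extension.

At $p^j$ we have $\hat H=-t_je$ and $J_{\hat H}=J_*+\sqrt{t_j}\,ev^\top$. The exact step solves
$$\bigl(J_*^\top J_*+t_jvv^\top+a(t_j)I\bigr)\Delta=t_j^{3/2}v,$$
so $\Delta=h(t_j)v$. □

**Theorem 2** *Let Assumption 1 hold, and let Algorithm 1 use Rule 1 and exact Levenberg-Marquardt points. Suppose that* (A), (B), *and* (C) *all fail, and let $v\in N_\Omega(x^*)\cap\ker J_*$ be a unit vector.*

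(i) *For every $\gamma\in(0,1)$, there is an extension for which the algorithm with $\tilde P_\gamma$ has infeasible fixed points converging to $x^*$.*

(ii) *Let $a(t)=t$. For every $\gamma\in(0,1)$, there are an extension and an open set $U$ with $x^*$ in its closure such that the algorithm with $\tilde P_\gamma$, started in $U$, satisfies $\operatorname{dist}[x^k,\Omega]\ge3/4$ for all large $k$.*

(iii) *Let $\Omega=\{x\mid g_0(x)\le0\}$ for a convex function $g_0:\mathbb R^n\to\mathbb R$ with a Slater point. Suppose that $\ker J_*\cap v^\perp\not\subseteq T_\Omega(x^*)$. For large $K$, the function $g(x):=\max\{g_0(x),Kv^\top(x-x^*)\}$ also describes $\Omega$ and has a Slater point, and the conclusion of* (i) *holds for its subgradient projector.*

*Proof* We may assume that $x^*=0$. Since (B) fails, there is a unit vector $e\in\ker J_*^\top$. Since (A) fails, there are $t_j\downarrow0$ with $a(t_j)/t_j$ bounded. Then $h(t_j)/\sqrt{t_j}$ lies between two positive constants. Note also that $v\notin T_\Omega(0)$ and that $\tilde P_\gamma(rv)=\gamma rv$ for $r\ge0$.

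(i) Put $u:=v$ and $r_j:=\gamma h(t_j)/(1-\gamma)$. After passing to a subsequence, Lemma 5 applies. One iteration maps $p^j$ to $\gamma(r_j+h(t_j))v=p^j$.

(ii) Now $h(t)=\sqrt t/2$. We apply Lemma 5 with $u:=v$, $r_j:=4^{-j}$, and the new choice
$$\sqrt{t_0}:=2(1/\gamma-1),\qquad\sqrt{t_j}:=2(4/\gamma-1)r_j\quad(j\ge1).$$
One iteration maps $p^j$ to $p^{j-1}$ for $j\ge1$, and it fixes $p^0=v$.

We show that small balls around $p^0$ are invariant. Write a nearby point as $p^0+\xi$, with
$$\xi=\xi_1v+\xi_2+\xi_3,\qquad\xi_2\in\operatorname{range}J_*^\top,\qquad\xi_3\in\ker J_*\cap v^\perp.$$
Let $y(\xi)$ be its Levenberg-Marquardt point, and put $\beta:=\sqrt{t_0}$. By (24),
$$\alpha=\bigl((t_0-\beta\xi_1)^2+\|J_*\xi_2\|^2\bigr)^{1/2},$$
and the linear system splits into the three components.

The component $\xi_3$ is unchanged. The component $\xi_2$ becomes $\alpha(J_*^\top J_*+\alpha I)^{-1}\xi_2$, whose norm is at most $q\|\xi_2\|$ with a fixed $q<1$. The component $\xi_1$ becomes
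$$\xi_1+\frac{\beta(t_0-\beta\xi_1)}{t_0+\alpha}=\frac\beta2+\frac34\xi_1+\mathcal O\bigl(\xi_1^2+\|\xi_2\|^2\bigr).$$
For small $\xi$ we therefore have
$$\|y(\xi)-y(0)\|^2\le\tfrac9{16}\xi_1^2+q^2\|\xi_2\|^2+\|\xi_3\|^2+o\bigl(\xi_1^2+\|\xi_2\|^2\bigr)\le\|\xi\|^2.$$

Since $\tilde P_\gamma$ is nonexpansive, some ball around $p^0$ of radius at most $1/4$ is invariant. Its distance from $\Omega$ is at least $3/4$. The iteration map is continuous near every $p^j$, so an open neighborhood of $p^j$ enters this ball after $j$ iterations. Let $U$ be the union of these neighborhoods.

(iii) The inequality $v^\top x\le0$ holds on $\Omega$, and strictly in its interior. So $g$ describes $\Omega$ and has a Slater point. Choose a unit vector $u\in\ker J_*\cap v^\perp$ outside $T_\Omega(0)$. With the sequence $t_j$ from the start of the proof, put $r_j:=h(t_j)$ and apply Lemma 5 to a subsequence.

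The Levenberg-Marquardt point at $p^j=r_ju$ is $y=r_j(u+v)$. If $L_0$ is a Lipschitz constant of $g_0$ on $\mathcal B(0,2)$ and $K>\sqrt2L_0$, then $g_0(y)<Kr_j=Kv^\top y$. Hence (8) maps $y$ back to $p^j$. □

At an isolated solution, Condition 2 forces $T_\Omega(x^*)\cap\ker J_*=\{0\}$. The additional hypothesis on the kernel in (iii) then just says that $\dim\ker J_*\ge2$.

We can now state the main result.

**Theorem 3** *Let Assumption 1 hold, and let Algorithm 1 use Rule 1. The following statements are equivalent.*

(i) *For every extension of $H$ and every approximate projector, the algorithm is locally R-linearly convergent at $x^*$.*

(ii) *There is $\gamma\in(0,1)$ such that, for every extension of $H$, the algorithm with $\tilde P_\gamma$ and exact Levenberg-Marquardt points satisfies $\operatorname{dist}[x^k,X]\to0$ for all $x^0$ sufficiently near $x^*$.*

(iii) *At least one of* (A), (B), (C) *holds.*

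*In particular, for the method of* [4], *statement* (i) *holds if and only if $\operatorname{rank}J_H(x^*)=m$ or $N_\Omega(x^*)\cap\ker J_H(x^*)=\{0\}$.*

*Proof* Theorem 1, applied to each extension, shows that (iii) implies (i). Clearly (i) implies (ii). By Theorem 2(i), statement (ii) implies (iii). For $a(t)=t$, property (A) fails. □

## 4 Final remarks

Under Assumption 1, each fixed map $H$ tolerates sufficiently small projection errors, by case (F) of Theorem 1. If (A), (B), and (C) fail, however, no positive error level is tolerated by all extensions.

The choice $a(t)=t^\nu$ with $0<\nu<1$ removes this difficulty. It also lets (2) accept residuals of order $\|H(s)\|^2$, by taking $\eta=1-\nu$. For $\nu=1$, such residuals can prevent convergence [4, Example 4]. The general trade-off between regularization and inexactness is studied in [2].

### 4.1 Sharpness of results for smooth data

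Theorem 2, applied to Example 2, shows that a Lipschitz continuous Jacobian cannot replace the $C^2$ hypothesis in (D).

For $C^2$ maps, the rank requirement in (D) holds on a relatively open dense subset of $X$. Indeed, any nonempty relatively open subset contains a point of maximal rank, and the rank is lower semicontinuous. Under Assumption 1, the solutions near $x^*$ at which local R-linear convergence fails are thus nowhere dense in $X$. Such exceptional solutions do occur, and failure can affect a fixed proportion of the starting points around them.

Write $x=(u,v,w,t)\in\mathbb R^4$. Let $\sigma:\mathbb R\to[0,1]$ be a $C^\infty$ function with $\sigma(0)=0$ and $|\sigma'(t)|\le\min\{1,|t|\}$. For $\varepsilon>0$, define

$$H(x):=\begin{pmatrix}w\\ \varepsilon u(u-v)\\ 4\varepsilon u(u-\varepsilon\sigma(t))\end{pmatrix},\qquad g(x):=\max\{\varepsilon^{-3}v,\ |u|-w\}. \tag{25}$$

The set $\Omega:=\{x\mid g(x)\le0\}$ is a polyhedral cone with a Slater point, and $X=\{x\mid u=w=0,\ v\le0\}$. On $\Omega$ we have $\operatorname{dist}[x,X]\le\sqrt2\,w\le\sqrt2\,\|H(x)\|$, so Assumption 1 holds at $x^*=0$. Consider the truncated open cone

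$$W:=\{x\mid0<t<u<v<2u,\ |w|<u/2,\ u<1/5\}.$$

**Theorem 4** *Let $\varepsilon>0$ be sufficiently small. Apply Algorithm 1 to* (25) *with $\alpha_k=\|H(x^k)\|$, exact Levenberg-Marquardt points, and the subgradient projector of $g$.*

(i) *For a suitable $C^\infty$ function $\sigma$, we have $\inf_k\operatorname{dist}[x^k,X]>0$ for every $x^0\in W$.*

(ii) *For the analytic function $\sigma(t)=\sin^2(t/2)$, we have $\sum_k\operatorname{dist}[x^k,X]=\infty$ for every $x^0\in W$. In particular, $\{x^k\}$ does not converge R-linearly to a solution.*

*Proof* We first show that one iteration maps $W\cup S$ into

$$S:=\{x\mid v=0,\ 0<u\le1/4,\ |w|\le u^2,\ \varepsilon\sigma(t)\le3u/2\}.$$

All constants in $\mathcal O(\cdot)$ are absolute in this proof. Let $G$ consist of the last two components of $H$, regarded as a function of $(u,v,t)$. Denote the Levenberg-Marquardt point by $(u',v',w',t')$. Then

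$$w'=\frac{\alpha w}{1+\alpha},\qquad(u'-u,\ v'-v,\ t'-t)^\top=-J_G^\top(J_GJ_G^\top+\alpha I)^{-1}G. \tag{26}$$

On $W\cup S$ we have $\|G\|=\mathcal O(\varepsilon u^2)$ and $\|J_G\|=\mathcal O(\varepsilon u)$. Since $\alpha\ge\|G\|$, the vector $(J_GJ_G^\top+\alpha I)^{-1}G$ has norm at most one. Hence

$$|u'-u|+|v'-v|=\mathcal O(\varepsilon u),\qquad|t'-t|\le4\varepsilon^2u|\sigma'(t)|\le u|\sigma'(t)|. \tag{27}$$

Let $x\in W$. For small $\varepsilon$ we have $\alpha\le u$, so $|w'|\le u^2/2\le(u')^2$. By (27), we also have $0<u'\le1/4$ and $\varepsilon\sigma(t')\le2\varepsilon u\le3u'/2$, as well as

$$\varepsilon^{-3}v'>|u'|+|w'|. \tag{28}$$

Because of (28), the projection (8) replaces $v'$ by zero and changes nothing else. The next iterate lies in $S$.

Now let $x\in S$ and $\zeta:=\varepsilon\sigma(t)/u\in[0,3/2]$. Then

$$G=\varepsilon u^2\begin{pmatrix}1\\4(1-\zeta)\end{pmatrix},\qquad J_G=\varepsilon u\begin{pmatrix}2&-1&0\\4(2-\zeta)&0&-4\varepsilon\sigma'(t)\end{pmatrix},$$

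and $\varepsilon u^2\le\alpha\le2u^2$. Thus $\|J_G\|^2/\alpha=\mathcal O(\varepsilon)$, and $\theta:=\varepsilon^2u^2/\alpha$ lies in $[\varepsilon^2/2,\varepsilon]$. With $\psi(\zeta):=2+16(1-\zeta)(2-\zeta)$, formula (26) gives

$$u'=u-\theta u\bigl(\psi(\zeta)+\mathcal O(\varepsilon)\bigr),\qquad v'=\theta u\bigl(1+\mathcal O(\varepsilon)\bigr),\qquad t'=t+\mathcal O(\varepsilon\theta u).$$

We have $u'\ge u/2$ and $|w'|\le2u^4\le(u')^2$. Moreover, $\varepsilon^{-3}v'\ge u/(4\varepsilon)$, so (28) holds again. Two inequalities in the definition of $S$ remain to be checked.

- If $\zeta\le1$, then $\psi(\zeta)\ge2$ and $u'\le u$. If $\zeta>1$, then $u<\varepsilon$ and $u'\le2\varepsilon$. In both cases $u'\le1/4$.
- If $\zeta\le5/4$, then $\varepsilon\sigma(t')/u'\le5/4+\mathcal O(\varepsilon)\le3/2$. If $5/4\le\zeta\le3/2$, then $\psi(\zeta)\le-1$, so $u'\ge(1+\theta/2)u$. It follows that $\varepsilon\sigma(t')\le3u/2+\mathcal O(\varepsilon^2\theta u)\le3u'/2$.

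Hence $x^k=(u_k,v_k,w_k,t_k)\in S$ for all $k\ge1$, and

$$\operatorname{dist}[x^k,X]\ge u_k\ge\tfrac23\varepsilon\sigma(t_k)\quad\text{for all }k\ge0. \tag{29}$$

(i) Take a nondecreasing $C^\infty$ function $\phi$ that vanishes on $(-\infty,2]$ and equals $1$ on $[4,\infty)$. Put
$$\sigma(t):=c_1\sum_{j\ge1}e^{-j^2}\phi(4^jt).$$
For small $c_1>0$, this function has the required properties. It is nondecreasing, positive for $t>0$, and has zero derivative on each interval $I_j:=[4^{-j},2\cdot4^{-j}]$.

Fix $j$ with $t_0\ge4^{-j}$. By (27), $t_{k+1}=t_k$ if $t_k\in I_j$, while $t_{k+1}\ge3t_k/4>4^{-j}$ if $t_k>2\cdot4^{-j}$. So $t_k\ge4^{-j}$ for all $k$, and (29) proves the claim.

(ii) Put $s_k:=|\sin(t_k/2)|$, so that $s_0>0$ and $|\sigma'(t_k)|\le s_k$. By (27), $s_{k+1}\ge(1-u_k)s_k$. If $\sum_ku_k$ were finite, then $\inf_ks_k>0$. By (29), this would give $\inf_ku_k>0$, a contradiction. □

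For general approximate projectors, even polynomial data allow the method to stall.

*Example 3* Let $H(x):=(w,\ u(u+v+2t^2))^\top$ and $\Omega:=\{x\mid v\le-4t^2,\ |u|\le w\}$. Condition 2 holds at $x^*=0$, as it does for (25). For $r>0$, the exact Levenberg-Marquardt point with $\alpha=\|H\|$ at $s(r):=(r^2/2,-3r^2,0,r)$ is
$$y(r)=s(r)+\frac{r^2}{4+32r^2}\,(0,1,0,4r).$$
Define $\tilde P(y(r)):=s(r)$ for small $r>0$, and $\tilde P:=P_\Omega$ elsewhere. Property (4) holds, because every point of $\Omega$ satisfies
$$v+3r^2+4r(t-r)\le-(2t-r)^2\le0.$$
The squared distances of $s(r)$ and $y(r)$ from $\Omega$ are $(9/8+o(1))r^4$ and $(27/16+o(1))r^4$. So (3) holds with $\gamma=0.9$. The points $s(r)$ are infeasible fixed points that tend to $x^*$.

We leave open whether, under Condition 2, the method of [4] with analytic $H$ and the subgradient projector of a polyhedral function always converges locally, at a possibly sublinear rate.

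### 4.2 Systems with slack variables

Property (C) is easy to check for the usual slack reformulations. If $\Omega=\mathbb R^n\times\mathbb R^p_+$ and $H(x,w)$ contains a block $f(x)+w$, then (C) always holds. Indeed, normal vectors have the form $(0,\zeta)$, and the Jacobian of this block maps $(0,\zeta)$ to $\zeta$.

For a Karush-Kuhn-Tucker system with sufficiently smooth data $F$ and $f$, consider

$$H(x,\lambda,w):=\begin{pmatrix}F(x)+\sum_i\lambda_i\nabla f_i(x)\\ f(x)+w\\ (\lambda_iw_i)_{i=1}^p\end{pmatrix},\qquad\Omega:=\mathbb R^n\times\mathbb R^p_+\times\mathbb R^p_+.$$

At a solution, a normal vector has the form $(0,-\xi,-\zeta)$ with $\xi,\zeta\ge0$ and $\xi_i\lambda_i=\zeta_iw_i=0$ for all $i$. It lies in the kernel of $J_H$ exactly when
$$\zeta=0,\qquad \xi_iw_i=0\ \text{ for all }i,\qquad \sum_i\xi_i\nabla f_i(x)=0.$$
Thus (C) says that the gradients of the constraints with $f_i(x)=\lambda_i=0$ are positively linearly independent. This follows from the Mangasarian-Fromovitz constraint qualification. Under that qualification and Condition 2, the method of [4] is therefore locally R-linearly convergent without any change.

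Calmness need not hold in this situation. For $n=p=1$ and $F(x)=f(x)=-x$, the origin is the only zero of $H$. Condition 2 follows from $\lambda+w=H_2-H_1$ and $x=w-H_2$, whereas $\|H(x,-x,x)\|=x^2$.

## References

1. Araújo, G., Arefidamghani, R., Behling, R., Bello-Cruz, Y., Iusem, A., Santos, L.-R.: Circumcentering approximate reflections for solving the convex feasibility problem. arXiv:2105.00497 (2021)
2. Behling, R., Fischer, A.: A unified local convergence analysis of inexact constrained Levenberg-Marquardt methods. Optim. Lett. **6**, 927–940 (2012)
3. Behling, R., Fischer, A., Haeser, G., Ramos, A., Schönefeld, K.: On the constrained error bound condition and the projected Levenberg-Marquardt method. Optimization **66**, 1397–1411 (2017)
4. Behling, R., Fischer, A., Herrich, M., Iusem, A., Ye, Y.: A Levenberg-Marquardt method with approximate projections. Comput. Optim. Appl. **59**, 5–26 (2014)
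5. Behling, R., Iusem, A.: The effect of calmness on the solution set of systems of nonlinear equations. Math. Program. **137**, 155–165 (2013)
6. Drusvyatskiy, D., Lewis, A.S.: Inexact alternating projections on nonconvex sets. arXiv:1811.01298 (2018)
7. Fukushima, M.: An outer approximation algorithm for solving general convex programs. Oper. Res. **31**, 101–113 (1983)
8. Gonçalves, D.S., Gonçalves, M.L.N., Oliveira, F.R.: Levenberg-Marquardt methods with inexact projections for constrained nonlinear systems. arXiv:1908.06118 (2019)
9. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
10. Kanzow, C., Yamashita, N., Fukushima, M.: Levenberg-Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. J. Comput. Appl. Math. **172**, 375–397 (2004)
11. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Suppl. **15**, 239–249 (2001)
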